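# How Many Examinees Does Q-Matrix Calibration Need? A Sharp Threshold for Conjunctive and Disjunctive Items

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The q-vector of a new item can be calibrated from the responses of examinees whose attribute profiles are known. We ask how many examinees this takes when the population is arbitrary. The item is assumed to be conjunctive or disjunctive in some of $K$ attributes, and each response matches its ideal response with probability at least $1/2+\delta$. Every competing rule of these two kinds is assumed to differ from the true rule on a proportion at least $\gamma$ of the population. Let $L=\log(1/\gamma)$ and $D=2\delta\log\{(1+2\delta)/(1-2\delta)\}$. For fixed $\delta$, as $\gamma\to0$ with $L=o(K)$, the minimax error probability falls from one to zero at $L\log(K/L)/(\gamma D)$ examinees. Independent attributes already require this many, so dependence among attributes does not raise the threshold. In the same limit, the minimum Hamming distance estimator needs at least $(1-o(1))K\log 2/(\gamma D)$ examinees in the worst case. A screened version with no tuning parameters attains the optimal order.

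**KEYWORDS**

Cognitive diagnosis; online calibration; Hamming distance; minimax sample size

## Introduction

A cognitive diagnosis model links items to the attributes they require through the Q-matrix (Tatsuoka, 1983). Whenever an item is added to a bank, a new row of this matrix must be supplied. One way to obtain it is to give the item to examinees who have been classified by the existing items. Such pretesting is costly, so it is useful to know how many examinees it takes.

Chen, Liu, and Ying (2015) developed likelihood methods for this task. Lim and Drasgow (2017) proposed a nonparametric method, which selects the q-vector whose ideal responses are nearest to the data in Hamming distance. Its classification stage builds on Chiu and Douglas (2013) and Wang and Douglas (2015). Cui, Liu, and Xu (2025) give more recent theory for nonparametric classification.

In the consistency proof of Lim and Drasgow, the population enters the calibration error through the quantities $P(A_c)$. Each is the proportion of examinees on whom a candidate and the truth have different ideal responses. If all these proportions are at least $\gamma$, and response probabilities stay at least $\delta$ away from one half, the proof shows that order $K/(\gamma^2\delta^2)$ examinees suffice. Their simulations also show lower agreement rates when attributes are more strongly correlated. Two questions follow. How many examinees does a given $\gamma$ call for? And can dependence among the attributes make calibration harder in any way other than by lowering $\gamma$?

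Learning theory gives a partial answer. The assumption on the responses is the bounded noise condition of Massart and Nédélec (2006), and the Hamming estimator is an empirical risk minimizer. Its analysis was sharpened by Zhivotovskiy and Hanneke (2018). Their bounds grow at least linearly in the Vapnik–Chervonenkis dimension, which is of order $K$ here, and so call for at least order $K/(\gamma\delta^2)$ examinees. Hopkins, Kane, Lovett, and Mahajan (2024) reduced noisy learning to noise-free learning through random covers, at a polynomial cost in the accuracy. Neither approach yields a sharp threshold for exact recovery.

Sharp thresholds are known in noisy group testing, where the response rule is a disjunction (Aldridge, Johnson, & Scarlett, 2019). There the tests are typically designed by the experimenter or drawn from a specified random design. In calibration the profiles come from a population that is neither chosen nor known. A related phenomenon to the one found below occurs in linear regression, where Gao, Tai, and Aragam (2023) showed that best subset selection can be improved under dependent designs.

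The purpose of this article is to answer both questions for conjunctive and disjunctive items with known profiles. We work with $\delta$ fixed, $\gamma\to0$, and $\log(1/\gamma)=o(K)$. In this limit we determine the minimax sample size, including its constant, and show that independent attributes are least favorable. We then show that the Hamming estimator misses the threshold by an unbounded factor, and we give a modification that has the optimal order. The next section specifies the models. The results and a small example follow, and the proofs are in Appendix A.

## Cognitive diagnosis models

Let $K\ge2$. We identify an attribute profile $\alpha$ with the set of mastered attributes in $[K]=\{1,\dots,K\}$, and a q-vector with the nonempty set $q$ of required attributes. The conjunctive and disjunctive ideal responses are

$$
\eta_q^{\wedge}(\alpha)=1\{q\subseteq\alpha\},\qquad \eta_q^{\vee}(\alpha)=1\{q\cap\alpha\ne\emptyset\}. \tag{1}
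$$

These functions are called *rules*, and each rule determines its q-vector. When $|q|=1$ the two rules coincide, and we count the rule as conjunctive.

Lim and Drasgow also use a third ideal response, $\mathrm{round}(|q\cap\alpha|/K)$. It vanishes identically when $|q|<K/2$ and therefore need not determine $q$. We do not treat items that follow it, although Theorem 2(a) and (b) allow the estimator to search over it.

Let $Y_i\in\{0,1\}$ be the response of examinee $i$ to the new item. Fix $\delta\in(0,1/2)$ and write $\nu=1/2-\delta$. We make three assumptions.

**B1.** The pairs $(\alpha_i,Y_i)$, $i=1,\dots,I$, are observed, independent, and identically distributed. The profiles have an unknown distribution $p$.

**B2.** There is a rule $\eta$, with q-vector $q$, such that $P\{Y_i\ne\eta(\alpha_i)\mid\alpha_i\}\le\nu$.

**B3.** Every other rule $g$ satisfies $p(g\ne\eta)\ge\gamma$.

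Assumption B2 is the profile-by-profile form of Assumption A3 of Lim and Drasgow. It covers the DINA and DINO models with slipping and guessing parameters at most $\nu$, and it also lets the error probability vary arbitrarily with the profile. Assumption B3 is a quantitative form of their requirement that $P(A_c)>0$.

The class of models satisfying B1–B3 is denoted by $\mathcal M$. Logarithms are natural, and

$$
\ell=\log\frac{1-\nu}{\nu},\qquad D=2\delta\ell,\qquad L=\log\frac1\gamma .
$$

## Calibration of a new item

### *The sample size threshold*

Define

$$
I_0=\frac{L\log(K/L)}{\gamma D}. \tag{2}
$$

**Theorem 1.** *Fix $\delta$ and $\varepsilon\in(0,1)$. Let $\gamma\to0$ and $L/K\to0$.*

*(a) If $I\ge(1+\varepsilon)I_0$, some randomized estimator recovers $\eta$, and hence $q$, with probability tending to one uniformly over $\mathcal M$.*

*(b) If $I\le(1-\varepsilon)I_0$, the worst-case probability that $\hat q\ne q$ tends to one for every estimator. This holds already for independent attributes with a known common mastery probability, and a DINA item with known slipping and guessing parameters equal to $\nu$.*

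The class of all populations therefore has the same threshold as the class of populations with independent attributes. The numerator in (2) is asymptotic to $\log\binom K{\lceil L\rceil}$, as though the item required about $\log(1/\gamma)$ attributes. No such sparsity is assumed, and B3 permits items that require on the order of $1/\gamma$ attributes.

The estimator in part (a) is obtained from the minimax theorem and may depend on $\gamma$ and $\delta$. An explicit estimator is given below.

### *The Hamming estimator*

Let $\mathrm{HD}(g)=\sum_i|Y_i-g(\alpha_i)|$. The Hamming estimator returns the q-vector of a rule that minimizes $\mathrm{HD}$. For a DINA item with both parameters equal to $\nu$, minimization over the conjunctive rules is maximum likelihood estimation. Define

$$
I_H=\frac{K\log2}{\gamma D}. \tag{3}
$$

**Theorem 2.** *Fix $\delta$ and $\varepsilon\in(0,1)$. Let $K\to\infty$, $\gamma\to0$, and $I\to\infty$.*

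*(a) If $I\le(1-\varepsilon)I_H$, there are models in $\mathcal M$ under which the Hamming estimator returns a wrong q-vector with probability tending to one. In these models every profile has positive probability, and the item is a DINA item with both parameters equal to $\nu$. The search may cover the conjunctive rules alone or also one or both of the other two kinds.*

*(b) If $K\gamma\le1/2$ and $I\le\frac23(1-\varepsilon)I_H$, the conclusion of (a) holds even when the search is restricted to q-vectors of the correct size, or is penalized by any function of size.*

*(c) If the item is conjunctive and only conjunctive rules are searched, the error probability tends to zero uniformly when $I\ge(1+\varepsilon)I_H$. If both kinds of rule in (1) are searched, it tends to zero uniformly over $\mathcal M$ when $I\ge(1+\varepsilon)K\log2/(2\delta^2\gamma)$.*

The ratio $I_H/I_0$ tends to infinity under the conditions of Theorem 1. For example, when $\gamma=1/(2K)$,

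$$
I_0\sim\frac{2K\log^2K}{D},\qquad I_H=\frac{2K^2\log 2}{D}.
$$

In this example the Hamming estimator needs order $K^2$ examinees even if it is told how many attributes the item requires.

### *A screened estimator*

The failure in Theorem 2 is caused by candidates that combine irrelevant attributes so as to pick out lucky guessers. The profiles alone can be used to remove most such candidates.

Call $\eta^\wedge_{q'}$ *$\tau$-supported* in a sample if, for every $k\notin q'$, at least $\tau$ examinees master all of $q'$ and lack $k$. Call $\eta^\vee_{q'}$ *$\tau$-supported* if, for every $k\notin q'$, at least $\tau$ examinees master none of $q'$ and have $k$. The first notion is that of a strongly closed itemset in data mining (Boley, Horváth, & Wrobel, 2009). The choice $q'=[K]$ is always supported.

*Step 1.* Split $I=2n$ examinees into two halves.

*Step 2.* For each kind of rule in (1) and each $\tau\in\{1,2,4,\dots\}$ with $\tau\le n$, find a rule of smallest Hamming distance among the $\tau$-supported rules of that kind. Use only the first half. Call the selected rules finalists.

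*Step 3.* Return a finalist of smallest Hamming distance on the second half.

The procedure does not use $p$, $\gamma$, $\delta$, or $|q|$.

**Theorem 3.** *Assume B1–B3 with $\gamma\le1/e$. Put $d=\min\{K,\lceil L\rceil\}$ and $\Phi=d\log(4K/d)$. If $I=2n\ge108\,\Phi/(\gamma\delta^2)$, the screened estimator fails to return $\eta$ with probability at most*

$$
(3+2\log_2I)\exp(-\delta^2\gamma I/8).
$$

Under the conditions of Theorem 1, $\Phi\sim L\log(K/L)$, and this bound tends to zero. The screened estimator thus needs at most a constant multiple of $I_0$ examinees, with a constant depending only on $\delta$.

### *An illustrative example*

Suppose that $K=4$, that the true rule is $\eta^\wedge_{\{1,2\}}$, and that the first half of the sample is as in Table 1.

**Table 1.** Responses of 31 examinees to a new item.

| Profile | {1,2,3,4} | {1,2} | {1} | {2} | {3,4} | {3} | {4} |
|---|---|---|---|---|---|---|---|
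| Examinees | 10 | 4 | 4 | 4 | 3 | 3 | 3 |
| Correct answers | 8 | 3 | 1 | 1 | 3 | 0 | 0 |

The true rule has distance 8. The three examinees with profile $\{3,4\}$ all guessed correctly, so $\eta^\wedge_{\{3,4\}}$ has distance 7. Every other conjunctive rule has distance 10, and minimizing the distance gives the wrong answer.

The true rule is 4-supported, however, and $\eta^\wedge_{\{3,4\}}$ is not. The true rule is therefore the conjunctive finalist at $\tau=4$, and the two rules are compared on fresh responses.

### *Estimated attribute profiles*

In practice the profiles are estimated from $J$ assessment items. Suppose that these items have known ideal responses, are conditionally independent given the profile, and have error probabilities at most $\nu$. Suppose also that any two profiles have different ideal responses on at least $\lambda J$ of them.

By Hoeffding's inequality and a union bound, nearest ideal pattern classification is then correct for all examinees except with probability at most $I2^Ke^{-2\delta^2\lambda J}$. The error probabilities above change by at most this amount when estimated profiles are used.

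Theorem 1(b) holds for every $J$, provided that the assessment responses depend only on the profile. They can then be simulated from the profiles without knowing $q$.

## Discussion

For conjunctive and disjunctive items, in the limit considered here, dependence among attributes affects the worst-case sample size only through $\gamma$. Letting the error probability vary with the profile also leaves the threshold unchanged, since a DINA item already attains it.

Lim and Drasgow suggested that a parametric version of their method might be more efficient when its model is correct. Theorem 2 shows that this change alone does not remove the worst-case loss, because maximum likelihood suffers the same loss. Screening the candidates by the observed profiles does remove it, up to a constant.

The results have several limitations. The sharp constants are asymptotic in $K$ and $\gamma$, the constant in Theorem 3 is crude, and no claim is made about performance at the small $K$ of most current tests. When both kinds of rule are searched, the constant for the Hamming estimator is located only between the bounds in Theorem 2(a) and (c). Direct computation of the screened estimator still takes time exponential in $K$.

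It remains open whether a fast estimator can reach $I_0$, and what the threshold is for compensatory items. The proof of Theorem 1(a) may help with the second question, since it uses the form of the rules only to analyze error-free responses.

## References

Aldridge, M., Johnson, O., & Scarlett, J. (2019). Group testing: An information theory perspective. *Foundations and Trends in Communications and Information Theory*, 15, 196–392.

Blackwell, D., & Girshick, M. A. (1954). *Theory of games and statistical decisions*. New York: Wiley.

Boley, M., Horváth, T., & Wrobel, S. (2009). Efficient discovery of interesting patterns based on strong closedness. *Statistical Analysis and Data Mining*, 2, 346–360.

Chen, Y., Liu, J., & Ying, Z. (2015). Online item calibration for Q-matrix in CD-CAT. *Applied Psychological Measurement*, 39, 5–15.

Chiu, C.-Y., & Douglas, J. (2013). A nonparametric approach to cognitive diagnosis by proximity to ideal response patterns. *Journal of Classification*, 30, 225–250.

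Cui, C., Liu, Y., & Xu, G. (2025). Consistency theory of general nonparametric classification methods in cognitive diagnosis. *Psychometrika*, 90, 1136–1152.

Dudley, R. M. (1978). Central limit theorems for empirical measures. *Annals of Probability*, 6, 899–929.

Efron, B., & Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics*, 9, 586–596.

Feige, U., & Kilian, J. (2001). Heuristics for semirandom graph problems. *Journal of Computer and System Sciences*, 63, 639–671.

Gao, M., Tai, W. M., & Aragam, B. (2023). KL-BSS: Rethinking optimality for neighbourhood selection in structural equation models. arXiv:2306.02244.

Hązła, J., Samorodnitsky, A., & Sberlo, O. (2021). On codes decoding a constant fraction of errors on the BSC. *Proceedings of the 53rd ACM Symposium on Theory of Computing*.

Hopkins, M., Kane, D. M., Lovett, S., & Mahajan, G. (2024). Realizable learning is all you need. *TheoretiCS*, 3, Article 2.

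Körner, J., & Marton, K. (1977). Comparison of two noisy channels. In I. Csiszár & P. Elias (Eds.), *Topics in information theory* (pp. 411–423). Amsterdam: North-Holland.

Lim, Y. S., & Drasgow, F. (2017). Nonparametric calibration of item-by-attribute matrix in cognitive diagnosis. *Multivariate Behavioral Research*, 52, 562–575.

Massart, P., & Nédélec, É. (2006). Risk bounds for statistical learning. *Annals of Statistics*, 34, 2326–2366.

Tatsuoka, K. K. (1983). Rule space: An approach for dealing with misconceptions based on item response theory. *Journal of Educational Measurement*, 20, 345–354.

Valiant, L. G. (1984). A theory of the learnable. *Communications of the ACM*, 27, 1134–1142.

Wang, S., & Douglas, J. (2015). Consistency of nonparametric classification in cognitive diagnosis. *Psychometrika*, 80, 85–100.

Zhivotovskiy, N., & Hanneke, S. (2018). Localization of VC classes: Beyond local Rademacher complexities. *Theoretical Computer Science*, 742, 27–49.

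## Appendix A. Proofs of the sample size bounds

Four propositions are established first, and the theorems are then proved in order. Complementing every profile and every response interchanges the two kinds of rule in (1) and preserves B1–B3. Statements about conjunctive rules therefore have disjunctive counterparts.

Let $W_i=1$ if $Y_i=\eta(\alpha_i)$, and $W_i=-1$ otherwise. For a set $\Delta$ of profiles, put $X(\Delta)=\sum_iW_i1\{\alpha_i\in\Delta\}$. Then, for any binary function $g$ of the profile,

$$
\mathrm{HD}(g)-\mathrm{HD}(\eta)=X(\{g\ne\eta\}).
$$

**Proposition 1.** *Assume B1 and B2, and let $\psi(s)=1-(1-\nu)e^{-s}-\nu e^s$. For fixed $\Delta$ and $0\le s\le\ell$,*

$$
Ee^{-sX(\Delta)}\le e^{-Ip(\Delta)\psi(s)}. \tag{4}
$$

*In particular,*

$$
P\{X(\Delta)\le0\}\le e^{-2\delta^2Ip(\Delta)},\qquad P\{X(\Delta)\le-x\}\le e^{-\ell x}. \tag{5}
$$

*Given the profiles, the first probability is at most $e^{-2\delta^2N}$ if $N$ of them lie in $\Delta$.*

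*Proof.* By B2, $E(e^{-sW_i}\mid\alpha_i)\le1-\psi(s)$. Independence gives (4) and its conditional version. We have $\psi(\ell/2)=1-\sqrt{1-4\delta^2}\ge2\delta^2$ and $\psi(\ell)=0$. Apply Markov's inequality at these two values of $s$. □

For $\eta=\eta_q^\wedge$, let $\Delta_k$ be the set on which $\eta$ differs from $\eta^\wedge_{q\triangle\{k\}}$. This is defined whenever the symmetric difference $q\triangle\{k\}$ is nonempty. By B3, $p(\Delta_k)\ge\gamma$.

**Proposition 2.** *For every other conjunctive rule $g$, the set $\{g\ne\eta\}$ contains some $\Delta_k$.*

*Proof.* Let $g=\eta^\wedge_{q'}$. If some $k\in q'$ is outside $q$, then $\eta=1$ and $g=0$ on $\Delta_k=\{\alpha:q\subseteq\alpha,\ k\notin\alpha\}$. Otherwise choose $k\in q\setminus q'$. Then $\eta=0$ and $g=1$ on $\Delta_k=\{\alpha:q\setminus\{k\}\subseteq\alpha,\ k\notin\alpha\}$. □

The next proposition compares noisy responses with error-free responses from a random subsample. Passing from erasures to errors is a familiar idea in coding theory (e.g., Hązła, Samorodnitsky, & Sberlo, 2021). The proof is the standard telescoping comparison of two channels (Körner & Marton, 1977), with an additive slack. We write $H$ for entropy, $\mathrm{MI}$ for mutual information, and $h$ for the binary entropy function.

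**Proposition 3.** *Let a rule $\eta$ and profiles $A=(\alpha_1,\dots,\alpha_n)$ have any joint distribution. Let $Y_i$ be $\eta(\alpha_i)$ flipped with probability $\nu$. Let $E_i$ equal $\eta(\alpha_i)$ with probability $c$, and be blank otherwise. Suppose that all flips and blanks are mutually independent and independent of $(\eta,A)$. For each $D'\in(0,D)$ there is $c_0>0$, depending only on $\delta$ and $D'$, such that for $0<c\le c_0$,*

$$
H(\eta\mid A,Y_1,\dots,Y_n)\le H(\eta\mid A,E_1,\dots,E_n)+nc\,e^{-D'/c}.
$$

*Proof.* Put $U_i=(A,Y_1,\dots,Y_{i-1},E_{i+1},\dots,E_n)$ and $x_i=P\{\eta(\alpha_i)=1\mid U_i\}$. Replace $E_i$ by $Y_i$ one index at a time. The difference of the two entropies then equals

$$
\sum_i\{\mathrm{MI}(\eta;E_i\mid U_i)-\mathrm{MI}(\eta;Y_i\mid U_i)\}=\sum_iE\{c\,h(x_i)-G(x_i)\},
$$

where $G(x)=h(\nu+2\delta x)-h(\nu)$.

Both $h$ and $G$ are symmetric about $1/2$ and increasing on $[0,1/2]$. Also $G(0)=0$ and $G'(0)=D$. Choose $x_0\in(0,1/2)$ such that $G(x)\ge D'x$ on $[0,x_0]$, and let $c_0=\min\{1,D'x_0/\log2\}$.

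On $[x_0,1/2]$ we have $c\,h(x)\le D'x_0\le G(x)$. On $[0,x_0]$,

$$
c\,h(x)-G(x)\le cx\log(e/x)-D'x\le c\,e^{-D'/c},
$$

because the middle expression is largest at $x=e^{-D'/c}$. □

The last proposition shows that few supported rules lie near any given function. Its proof uses a random subsample, as in the packing bound of Dudley (1978) and the covers of Hopkins et al. (2024).

**Proposition 4.** *Let $\gamma$, $d$, and $\Phi$ be as in Theorem 3. Fix $n$ profiles, a binary function $f$, and $\tau>\gamma n/4$. For $u\ge\gamma$, at most $e^{27u\Phi/\gamma}$ conjunctive rules are $\tau$-supported and differ from $f$ on at most $un$ of the profiles.*

*Proof.* If $d=K$, the bound follows from $2^K\le e^\Phi$. Otherwise $d\ge L\ge1$. Draw

$$
m=\lceil4\gamma^{-1}\log(4K/d)\rceil\le5\gamma^{-1}\log(4K/d)
$$

of the profiles at random with replacement.

Consider a rule $\eta^\wedge_{q'}$ that is being counted. Let $S\subseteq[m]$ index the draws on which it differs from $f$. Let $\bar q$ be the intersection of the drawn profiles that contain $q'$, with $\bar q=[K]$ if there are none. Then $\bar q\supseteq q'$.

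Since the rule is supported, each $k\notin q'$ belongs to $\bar q$ with probability at most $(1-\gamma/4)^m\le d/(4K)$. Hence $E|\bar q\setminus q'|\le d/4$. Also $E|S|\le um$. By Markov's inequality, with probability at least $1/2$,

$$
|S|\le4um\quad\text{and}\quad|\bar q\setminus q'|\le d.
$$

Some fixed draw therefore satisfies these inequalities for at least half of the rules being counted.

For that draw, $S$ determines which drawn profiles contain $q'$, and so determines $\bar q$. Thus the pair $(S,\bar q\setminus q')$ determines $q'$. The number of possibilities for $S$ is at most

$$
\sum_{j\le4um}\binom mj\le\gamma^{-4um}(1+\gamma)^m\le e^{5umL}\le e^{25u\Phi/\gamma}.
$$

The number of possibilities for $\bar q\setminus q'$ is at most $(eK/d)^d\le e^\Phi$. Multiplying these bounds and the factor $2\le e^\Phi$ proves the claim. □

### *Proof of Theorem 1*

Write $\Lambda=\log(K/L)$. Both $L$ and $\Lambda$ tend to infinity.

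*Part (a).* We reduce the problem to a Bayesian one with constant error probability, and then bound the Bayes error in two stages.

*Reduction.* There are finitely many deterministic estimators, since the sample space and the set of rules are finite. We use the minimax theorem for games with bounded payoff in which one player has finitely many strategies (Blackwell & Girshick, 1954). It states that the minimax risk over randomized estimators equals the supremum of the Bayes risks over finitely supported priors. It therefore suffices to bound the Bayes error uniformly over such priors $\Pi$ on $\mathcal M$.

Form $\Pi^\circ$ from $\Pi$ by raising every error probability to $\nu$, leaving $(p,\eta)$ unchanged. The Bayes rule for $\Pi^\circ$ minimizes

$$
\mathrm{HD}(g)-\ell^{-1}\log\Pi(\eta=g\mid\alpha_1,\dots,\alpha_I),
$$

with ties broken in a fixed order. Correcting one erroneous response lowers this score by one at the true rule, and by at most one at any other rule. A correction therefore cannot turn success into failure. This is the usual monotonicity argument for semirandom models (Feige & Kilian, 2001).

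Data under $\Pi$ can be generated from data under $\Pi^\circ$ by correcting some errors. Hence the Bayes error under $\Pi$ is at most that under $\Pi^\circ$. We work under $\Pi^\circ$ from now on.

*First stage.* Use the first $n=\lfloor(1+\varepsilon/2)I_0\rfloor$ examinees. Choose $D'<D$ so that $(1+\varepsilon/2)D'/D=1+\varepsilon/4$, and set

$$
c=D'/L,\qquad t=nc\gamma\sim(1+\varepsilon/4)\Lambda .
$$

Proposition 3 applies eventually, and its slack term equals $t$.

Suppose that $A$, the $E_i$, and the kind of rule are given. For a conjunctive rule, guess that $k\notin q$ exactly when some examinee has $E_i=1$ and lacks $k$. This is the elimination method of Valiant (1984). It is never wrong when $k\in q$. When $k\notin q$, each examinee supplies such evidence with probability $c\,p(\Delta_k)\ge c\gamma$, independently given $(p,\eta)$. The guess is therefore wrong with probability at most $e^{-t}$. Disjunctive rules are handled by complementation.

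Specifying the kind of rule costs at most $\log2$ in entropy. Fano's inequality for each of the $K$ entries, together with Proposition 3, now gives

$$
H(\eta\mid A,Y_1,\dots,Y_n)\le\log2+Kh(e^{-t})+t .
$$

Here $Kh(e^{-t})\le Le^{\Lambda-t}(1+t)$ and $t-\Lambda\to\infty$. The right side is consequently $o(L\Lambda)$, uniformly in the prior.

*Second stage.* Use a further $n'=\lfloor\varepsilon I_0/2\rfloor$ examinees, and put

$$
M=\delta^2\gamma n'\sim\frac{\varepsilon\delta^2}{2D}L\Lambda .
$$

Let $w$ be the posterior distribution of the rule after the first stage. List the rules with $w(g)\ge e^{-M}$, of which there are at most $e^M$. The expectation of $-\log w(\eta)$ is the entropy just bounded. By Markov's inequality, the list omits $\eta$ with probability at most $o(L\Lambda)/M\to0$.

Select the listed rule of smallest Hamming distance on the new examinees. Condition on $(p,\eta)$ and the first stage. By (5) and B3, the probability that another listed rule does at least as well as $\eta$ is at most

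$$
e^Me^{-2\delta^2\gamma n'}=e^{-M}\to0.
$$

The Bayes rule does at least as well as this procedure, which proves (a).

*Part (b).* We use a standard change of measure. Choose $\pi\in(0,1)$ close enough to one that

$$
\frac{1-\varepsilon}{\pi(1-\pi)}<\kappa<\frac1{\log(1/\pi)}
$$

for some constant $\kappa$. Let the attributes be mastered independently with probability $\pi$. Let $a$ be the largest integer with $\pi^a(1-\pi)\ge\gamma$. Then

$$
a\sim\frac{L}{\log(1/\pi)}=o(K),\qquad \pi^a<\frac{\gamma}{\pi(1-\pi)}.
$$

For each $q$ of size $a$, let $P_q$ be the law of the data for the DINA item with q-vector $q$ and both parameters $\nu$. Every $\Delta_k$ has probability at least $\pi^a(1-\pi)\ge\gamma$. Every disjunctive rule differs from $\eta_q^\wedge$ with probability at least $\pi-\pi^a\ge\gamma$, once $a\ge2$. By Proposition 2, B3 holds.

Let $P_0$ have the same profile distribution, with responses that are Bernoulli$(\nu)$ regardless of the profile. The log likelihood ratio is

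$$
\log\frac{dP_q}{dP_0}=\ell\sum_i\eta_q^\wedge(\alpha_i)(2Y_i-1).
$$

Under $P_q$ its mean is $I\pi^aD\le(1-\varepsilon)L\Lambda/\{\pi(1-\pi)\}$, and its variance is at most $I\pi^a\ell^2=O(L\Lambda)$. By Chebyshev's inequality it exceeds $\kappa L\Lambda$ with probability $o(1)$. Thus every estimator satisfies

$$
P_q(\hat q=q)\le o(1)+e^{\kappa L\Lambda}P_0(\hat q=q).
$$

Averaging over $q$ bounds the success probability by $o(1)+e^{\kappa L\Lambda}/\binom Ka$. This tends to zero, because

$$
\log\binom Ka\ge a\log(K/a)\sim\frac{L\Lambda}{\log(1/\pi)}.\qquad\square
$$

### *Proof of Theorem 2*

*Parts (a) and (b).* The construction gives a competitor many independent chances to pick out guessers.

*Choice of constants.* For an even integer $B$, put $N=\binom B{B/2}$ and $\mu=(1-\varepsilon/4)(\log N)/D$. Let $S$ be a Poisson variable of mean $\mu\nu$ minus an independent Poisson variable of mean $\mu(1-\nu)$. Then $P(S=x)=e^{-\ell x}P(S=-x)$, and $-S$ has mean $2\delta\mu$ and variance $\mu$. Chebyshev's inequality gives, as $B\to\infty$,

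$$
P(S\ge2\delta\mu-2\sqrt\mu)\ge\tfrac34e^{-D\mu-2\ell\sqrt\mu}=N^{-1+\varepsilon/4-o(1)}.
$$

Hence the maximum $S^*$ of $N$ independent copies of $S$ falls below $2\delta\mu-2\sqrt\mu$ with a probability $\xi$ that tends to zero. On that event, bound $S^*$ below by one of the copies. The Cauchy–Schwarz inequality then yields

$$
ES^*\ge(1-\xi)(2\delta\mu-2\sqrt\mu)-\sqrt{\xi\,ES^2}=(1-o(1))2\delta\mu .
$$

Since also $(\log N)/B\to\log2$, we can fix $B$ so large that

$$
ES^*\ge(1-\varepsilon/4)2\delta\mu,\qquad \mu/B\ge(1-\varepsilon/2)(\log2)/D. \tag{6}
$$

*The population.* Put $K'=K-2$ in part (a) and $K'=\lfloor2K/3\rfloor$ in part (b). Let

$$
r=\min\{\lfloor K'/B\rfloor,\ \lfloor I/(5N\mu)\rfloor\},
$$

so that $r\to\infty$. Eventually,

$$
\gamma I\le(1-\varepsilon/2)\mu r. \tag{7}
$$

When the first term attains the minimum, (7) follows from (6), the hypothesis on $I$, and $1-\varepsilon<(1-\varepsilon/2)^2$. When the second term attains it, (7) follows from $\gamma\to0$.

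Choose pairwise disjoint sets $q,B_1,\dots,B_r\subseteq[K]$ with $|B_j|=B$. Take $|q|=2$ in part (a) and $|q|=rB/2\le K/3$ in part (b). The item is DINA with q-vector $q$ and both parameters $\nu$. Assign probabilities to profiles as follows:

- The profile $q$ has probability $\gamma$.
- Each profile $q\setminus\{k\}$, $k\in q$, has probability $\gamma$.
- For each $j$ and each $T\subseteq B_j$ of size $B/2$, the profile $T\cup([K]\setminus(q\cup B_j))$ has probability $\mu/I$. Call it cell $(j,T)$.
- The profile $[K]$ receives the remaining probability.

The cells have total probability at most $1/5$, and $(|q|+1)\gamma\le1/5$ eventually. The assignment is therefore valid.

The first two items imply B3. Each $\Delta_k$ contains $q$ or $q\setminus\{k\}$, so Proposition 2 covers the conjunctive rules. A disjunctive rule whose q-vector misses $q$ is wrong at the profile $q$. One whose q-vector contains some $k\in q$ is wrong at $q\setminus\{k'\}$, for any $k'\in q$ other than $k$.

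To make every profile possible, move probability $I^{-2}$ from $[K]$ to the uniform distribution. This preserves B3 and changes the law of the sample by at most $1/I$ in total variation. We may therefore ignore it.

*The competitor.* Let $S_{j,T}$ be the sum of $2Y_i-1$ over the examinees in cell $(j,T)$. Let $S_0$ be the same sum over those with profile $q$. Choose $T_j$ to maximize $S_{j,T}$, and put $q'=T_1\cup\dots\cup T_r$.

The rule $\eta^\wedge_{q'}$ differs from $\eta$ exactly at the profile $q$ and the cells $(j,T_j)$. Hence

$$
\mathrm{HD}(\eta)-\mathrm{HD}(\eta^\wedge_{q'})=V-S_0,\qquad V=\sum_{j=1}^r\max_TS_{j,T}.
$$

As $I\to\infty$, the $N$ variables $S_{1,T}$ converge in distribution to independent copies of $S$. Their maximum is bounded in absolute value by the number of examinees in these cells, which has a bounded second moment. Thus $EV/r\to ES^*$.

Replacing one examinee by an independent copy changes $V$ by at most 2. It changes $V$ only if the old or the new examinee is in a cell, which has probability at most $2rN\mu/I$. The inequality of Efron and Stein (1981) bounds the variance by half the sum of the expected squared changes. This gives $\mathrm{Var}\,V\le4rN\mu$.

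Finally, $ES_0=2\delta\gamma I$ and $\mathrm{Var}\,S_0\le\gamma I$. By (6), (7), and Chebyshev's inequality,

$$
P\{V-S_0\ge\varepsilon\delta\mu r/4\}\to1.
$$

By the second bound in (5), the two other ideal responses attached to $q$ improve on $\eta$ by at least $\varepsilon\delta\mu r/4$ with probability tending to zero. So $\eta^\wedge_{q'}$ beats every ideal response attached to $q$, with probability tending to one. This proves (a). In part (b) we have $|q'|=|q|$, so the comparison is unaffected by a restriction or penalty on size.

*Part (c).* Choose $\varepsilon'\in(0,1)$ with $(1+\varepsilon)(1-\varepsilon')>1$, and put $x=(1-\varepsilon')2\delta\gamma I$. Because $\psi(0)=0$ and $\psi'(0)=2\delta$, inequality (4) with a small fixed $s$ gives

$$
P\{X(\Delta_k)\le x\}\le e^{-b\gamma I}
$$

for some $b>0$ depending only on $\delta$ and $\varepsilon'$.

Suppose that $X(\Delta_k)>x$ for all $k$. By Proposition 2, the disagreement set $\Delta$ of a conjunctive competitor contains some $\Delta_k$. The competitor can then tie or win only if $X(\Delta\setminus\Delta_k)\le-x$. By (5), the error probability is at most

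$$
Ke^{-b\gamma I}+2^Ke^{-(1-\varepsilon')D\gamma I}\to0.
$$

When both kinds of rule are searched, the first bound in (5) gives an error probability of at most $2^{K+1}e^{-2\delta^2\gamma I}$. This proves the last assertion. □

### *Proof of Theorem 3*

By complementation we may take $\eta$ to be conjunctive. Put $z=\delta^2\gamma n$, so that $z\ge54\Phi$. Let $\tau$ be the power of two with $\gamma n/4<\tau\le\gamma n/2$.

By the Chernoff bound, every $\Delta_k$ contains at least $\gamma n/2$ examinees of the first half, except with probability

$$
Ke^{-\gamma n/8}\le e^{\Phi-z/2}\le e^{-z/4}.
$$

Here we used $\log K\le\Phi$ and $\delta^2<1/4$.

Condition on first-half profiles for which this event holds. Then $\eta$ is $\tau$-supported. By Proposition 2, every other conjunctive rule differs from $\eta$ on at least $\gamma n/2$ of these examinees.

For $j\ge1$, consider the $\tau$-supported conjunctive rules whose number of disagreements with $\eta$ lies in $[j\gamma n/2,(j+1)\gamma n/2)$. This collection is determined by the profiles. By Proposition 4 with $u=j\gamma$, it has at most $e^{27j\Phi}$ members. By Proposition 1, each member ties or beats $\eta$ with probability at most $e^{-jz}$.

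The conditional probability that $\eta$ is not the conjunctive finalist at level $\tau$ is therefore at most

$$
\sum_{j\ge1}e^{j(27\Phi-z)}\le\sum_{j\ge1}e^{-jz/2}\le2e^{-z/2}.
$$

There are at most $2\log_2I$ finalists, and they are independent of the second half. By (5) and B3, each finalist other than $\eta$ ties or beats $\eta$ on the second half with probability at most $e^{-2z}$.

Adding the three bounds gives an error probability of at most $(3+2\log_2I)e^{-z/4}$. Since $z/4=\delta^2\gamma I/8$, the theorem follows. □
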